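\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\bbr}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\PS}{\mathcal P_S}
\newcommand{\rin}{\rho_{\mathrm{in}}}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[A short proof for discrete CBO]{A short proof of consensus for discrete consensus-based optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{37H10, 65K10, 90C56}
\keywords{Consensus-based optimization, almost sure consensus, sub-level sets}

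\begin{document}

\begin{abstract}
We give a short, self-contained proof of the main theorem of Byeon, Ha and Won on discrete consensus-based optimization (DCBO). The hard part of that theorem is a dichotomy: isotropic agents either reach a consensus or drive the objective down to its essential infimum. We replace its proof by one moment estimate, which rests on the fact that an agent likely to become the best one removes volume from the current sub-level set. The estimate shows that a consensus occurs almost surely in both cases. It also allows more parameters, and sub-level sets of finite volume in place of bounded ones.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Consider the problem
\[
\min_{x\in S} f(x),
\]
where $S\subset\bbr^d$ is closed and $f:S\to\bbr$ is Borel measurable. We set $f=+\infty$ outside $S$. In consensus-based optimization (CBO) \cite{PTTM}, a group of agents searches for a minimizer by drifting toward a weighted mean of their positions, under a noise that vanishes when they meet. Byeon, Ha and Won \cite{BHW} replaced this mean by the position of the best agent. In their model, called DCBO, each agent $i\in[N]:=\{1,\dots,N\}$ follows one of two rules, chosen in advance:
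\begin{subequations}\label{update}
\begin{align}
x^i_{n+1}&=x^i_n+\gamma^1(p_n-x^i_n)+\gamma^2(p_n-x^i_n)\odot\eta^i_n &&\text{(anisotropic)},\label{aniso}\\
x^i_{n+1}&=x^i_n+\bar\gamma^1(p_n-x^i_n)+\bar\gamma^2\|p_n-x^i_n\|\,\eta^i_n/\sqrt d &&\text{(isotropic)}.\label{iso}
\end{align}
\end{subequations}
Here $\odot$ is the entrywise product, and the $\eta^i_n$ are standard normal vectors in $\bbr^d$, independent of one another and of the initial positions. The point $p_n$ is the position of the \emph{leader}: the agent of least index among those minimizing $f(x^i_n)$.

\begin{definition}[\cite{BHW}]
A sample path reaches a \emph{consensus} if $\|x^i_n-x^j_n\|\to0$ for all $i,j$. It \emph{converges} if the $N$ sequences $(x^i_n)_n$ have a common limit.
\end{definition}

As in \cite[(3.1)]{BHW}, let $\Gamma$ be the set of parameters $\gamma^1,\bar\gamma^1\in(0,1)$ and $\gamma^2,\bar\gamma^2\ge0$ such that
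\[
\inf_{\alpha>0}\E|1-\gamma^1+\gamma^2\zeta|^\alpha<1\quad\text{and}\quad\bar\gamma^1\ge\bar\gamma^2,
\]
where $\zeta$ is a standard normal variable. Let $\Gamma'$ be the subset of $\Gamma$ on which
\[
\theta:=1-\bar\gamma^1+\sqrt2\,\bar\gamma^2<1 .
\]
Neither set depends on $N$ or $d$. We prove the following form of \cite[Theorem 1.1]{BHW}.

\begin{theorem}\label{main}
Let $(x^i_n)$ follow \eqref{update}, with initial positions drawn independently from a distribution $\rin$ supported in $S$.
\begin{enumerate}
\item For parameters in $\Gamma$, almost every sample path on which $f(p_n)$ is eventually constant converges.
\item Let the parameters lie in $\Gamma'$ and let all agents be isotropic. Then almost every sample path on which some $x^i_0$ lies in a sub-level set of finite Lebesgue measure reaches a consensus.
\item Let $f$ be continuous on $S$, with a global minimizer in the support of $\rin$. Then $f_\infty:=\lim_n f(p_n)$ exists and is finite. For each $\varepsilon>0$, the event
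\begin{equation}\label{good}
f_\infty<\min f+\varepsilon
\end{equation}
has probability at least $1-(1-P_\varepsilon)^N$, where $P_\varepsilon:=\rin(\{f<\min f+\varepsilon\})>0$.
\item Let $f$ be continuous on $S$, with a non-empty bounded sub-level set $\{f<c\}$. Then the set $M$ of global minimizers is non-empty. There is a deterministic function $h$, with $h(\varepsilon)\to0$ as $\varepsilon\searrow0$, such that \eqref{good} implies $\dist(p_n,M)\le h(\varepsilon)$ for all large $n$.
\end{enumerate}
\end{theorem}

The difficulty lies in assertion (2), which is stronger here than in \cite{BHW}. There the sub-level set is bounded and $(1-\bar\gamma^1+\bar\gamma^2)^2\le\frac12$, which gives $\theta<\sqrt2(1-\bar\gamma^1+\bar\gamma^2)\le1$. The conclusion there is that either a consensus occurs or $\lim_n f(p_n)$ is at most the essential infimum $f^*$ of $f$. Almost sure consensus is asserted when, in addition, $f$ is continuous on $S$ with a unique minimizer and $\min f=f^*$. Both statements are contained in (2). Assertion (4) does not need the minorant $f_m$ assumed in \cite{BHW}; see Remark~\ref{R4}.

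The idea behind (2) is as follows. An agent at distance $r$ from the leader tends to come closer, and only a change of leader can spoil this. If the agent overtakes the leader with probability $s$, then the set of better points loses an expected volume of order at least $r^ds^2$. There is only a finite volume to lose, and this makes the $d$-th powers of the distances summable. This argument is our main contribution. The proofs of (1) and (3) condense those in \cite{BHW}, and (4) follows from compactness.

Section~\ref{sec:2} discusses earlier work and records the basic properties of the model. Assertions (1) and (2) are proved in Section~\ref{sec:3}, and (3) and (4) in Section~\ref{sec:4}. Section~\ref{sec:5}, which is not needed for Theorem~\ref{main}, treats the variant of DCBO with projection. Section~\ref{sec:6} closes with two questions.

\medskip
\textbf{Notation and assumptions.} We write $\|\cdot\|$ for the Euclidean norm, $\Leb$ for Lebesgue measure and $v^k$ for the $k$-th coordinate of a vector $v$. Superscripts on $\gamma$ and $\bar\gamma$ are labels. The $\sigma$-algebra $\F_n$ is generated by the initial positions and the $\eta^i_m$ with $m<n$. We put
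\[
r^i_n:=\|x^i_n-p_n\|,\qquad \delta_n:=\|p_{n+1}-p_n\|,\qquad S_0:=\{f\le f(p_0)\}.
\]

\section{Preliminaries}\label{sec:2}

We first place the argument in the literature and then collect what we need about the dynamics.

\subsection{Previous results}
Much of the theory of CBO concerns its mean-field limit \cite{CCTT,FKR}. For finitely many agents in discrete time, Ha, Jin and Kim \cite{HJK} proved consensus under a common noise, and Ko et al.\ \cite{KHJK} under sufficiently small heterogeneous noises. More recent finite-particle results for the weighted-mean model include \cite{BRV,GHN,HHK}.

The only earlier argument we know for the dichotomy is that of \cite{BHW}, which has two stages. The first is a criterion \cite[Proposition 3.2]{BHW} stating that a consensus is almost surely equivalent to $\delta_n\to0$. The second \cite[Theorem 3.2]{BHW} uses lower bounds on Gaussian densities and the Borel--Cantelli lemma to show that $\delta_n\to0$ unless $\lim_nf(p_n)\le f^*$. The proof of the criterion has a gap. It appeals to martingale convergence for a sequence $Z_n=X_nZ_{n-1}+1\ge1$, where the $X_n\ge0$ are i.i.d. For non-zero noise the $X_n$ are unbounded, so $Z_n\ge X_n$ gives $\limsup_n Z_n=\infty$ almost surely. Our proof uses neither stage.

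The volume estimate comes from the theory of evolution strategies. Glasmachers \cite[Theorem 1]{G} showed that if a sample has density at most $u$ and improves on the current point with probability $s$, then the volume of the sub-level set drops by at least $s^2/(2u)$ in expectation. Proposition~\ref{volume} is his bound, adapted to the tie-breaking rule of DCBO and summed over time. We prove it by the standard device of comparing two independent samples.

\subsection{The model}
Order the pairs (value, index) lexicographically and set
\[
K_n:=\min_{i\in[N]}\,(f(x^i_n),i).
\]
Thus $K_n$ consists of $f(p_n)$ and the index of the leader. The following observation is essentially \cite[Proposition 3.1]{BHW}.

\begin{proposition}\label{mono}
We have $K_{n+1}\le K_n$, and equality implies $p_{n+1}=p_n$. In particular, $f(p_n)$ is non-increasing and $p_n\in S_0\subset S$.
\end{proposition}

\begin{proof}
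By \eqref{update} the leader does not move, so $K_n$ is among the pairs at time $n+1$. If it is still the least one, the leader is unchanged.
\end{proof}

For an isotropic agent, the triangle inequality gives
\begin{equation}\label{step}
\|x^i_{n+1}-p_n\|\le A^i_nr^i_n,\qquad A^i_n:=1-\bar\gamma^1+\bar\gamma^2\|\eta^i_n\|/\sqrt d .
\end{equation}
The factor $A^i_n$ is independent of $\F_n$ and satisfies
\begin{equation}\label{moment}
\E A^i_n<1\ \text{ on }\Gamma,\qquad \E (A^i_n)^{q}\le\theta^{q}\ \text{ for }0<q\le 2d.
\end{equation}
The first bound holds because $\E\|\eta^i_n\|<\sqrt d$. For the second it suffices to take $q=2d$. The formula for chi-square moments and the inequality of arithmetic and geometric means give $\E\|\eta^i_n\|^{2d}=d(d+2)\cdots(3d-2)\le(2d)^d$, and the bound follows from Minkowski's inequality.

\section{Emergence of a consensus}\label{sec:3}

We begin with paths on which the best value stops improving, and then turn to general paths of isotropic agents.

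\subsection{Convergence analysis}

\begin{theorem}\label{frozen}
For parameters in $\Gamma$, almost every sample path on which $f(p_n)$ is eventually constant converges to a point of $S$.
\end{theorem}

\begin{proof}
Once $f(p_n)$ is constant, the index of the leader cannot increase, by Proposition~\ref{mono}. Hence $K_n$ is eventually constant, and $p_n$ equals some $p\in S$ from some time on. After that time, each step multiplies $|x^{i,k}_n-p^k|$ by $|1-\gamma^1-\gamma^2\eta^{i,k}_n|$ if agent $i$ is anisotropic, and multiplies $\|x^i_n-p\|$ by at most $A^i_n$ if it is isotropic.

Each of these sequences of factors $(\xi_n)$ is i.i.d., with $\E\xi_0^\alpha<1$ for some $\alpha>0$. Thus $\E\sum_{n\ge m}(\xi_m\cdots\xi_n)^\alpha<\infty$ for each $m$. Almost surely, then, $\xi_m\cdots\xi_n\to0$ as $n\to\infty$ for all $m$ at once, and the claim follows.
\end{proof}

\subsection{Consensus under isotropic noise}
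In this subsection all agents are isotropic and the initial positions are fixed. Define
\[
L^i_n:=\{y\in\bbr^d\mid (f(y),i)<K_n\},\qquad s^i_n:=\Prob[x^i_{n+1}\in L^i_n\mid\F_n].
\]
So $L^i_n$ is the set of points at which agent $i$ would overtake the current leader. By Proposition~\ref{mono}, $L^i_{n+1}\subset L^i_n\subset S_0$.

\begin{proposition}[Loss of volume]\label{volume}
If $\bar\gamma^2>0$, then for each $i$,
\[
\E\sum_{n\ge0}(r^i_n)^d(s^i_n)^2\le V:=(\sqrt d/\bar\gamma^2)^d\Leb(S_0).
\]
\end{proposition}

\begin{proof}
Condition on $\F_n$, put $\sigma:=\bar\gamma^2r^i_n/\sqrt d$, and suppose $\sigma>0$. Then $x^i_{n+1}$ is normal with covariance $\sigma^2I$, so its density is at most $\frac12\sigma^{-d}$. Let $z$ be a second sample from this law, independent of the noises. By symmetry, the event
\[
x^i_{n+1}\in L^i_n,\qquad z\in L^i_n,\qquad f(z)\ge f(x^i_{n+1})
\]
has probability at least $\frac12(s^i_n)^2$. On this event $(f(z),i)\ge K_{n+1}$, so $z\in L^i_n\setminus L^i_{n+1}$. Since $z$ is independent of this random set, the density bound gives
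\[
\sigma^d(s^i_n)^2\le\E[\Leb(L^i_n\setminus L^i_{n+1})\mid\F_n].
\]
This is also true if $\sigma=0$. Now take expectations and sum over $n$, noting that the sets $L^i_n\setminus L^i_{n+1}$ are disjoint subsets of $S_0$.
\end{proof}

\begin{theorem}[Finite volume implies consensus]\label{consensus}
If the parameters lie in $\Gamma'$ and $\Leb(S_0)<\infty$, then $\E\sum_{n\ge0}\sum_{i}(r^i_n)^d<\infty$. In particular, a consensus occurs almost surely.
\end{theorem}

\begin{proof}
If $\bar\gamma^2=0$, each step multiplies $x^i_n-x^j_n$ by $1-\bar\gamma^1$, and the claim is clear. Let $\bar\gamma^2>0$ and set
\[
R_T:=\Big(\E\sum_{n\le T}\sum_{i}(r^i_n)^d\Big)^{1/d}.
\]
This is finite, because \eqref{step} gives $\max_ir^i_{n+1}\le2\max_iA^i_nr^i_n$. Also by \eqref{step}, $r^i_{n+1}\le A^i_nr^i_n+\delta_n$. Minkowski's inequality, applied jointly in $n$, $i$ and the sample point, and \eqref{moment} therefore yield
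\begin{equation}\label{mink}
R_T\le R_0+\theta R_T+\Big(N\,\E\sum_{n\le T}\delta_n^d\Big)^{1/d}.
\end{equation}
If $\delta_n>0$, then $K_{n+1}<K_n$, so the new leader $i$ satisfies $p_{n+1}=x^i_{n+1}\in L^i_n$. Hence
\begin{equation}\label{jump}
\delta_n^d\le\sum_i(A^i_nr^i_n)^d\,\mathbf 1\{x^i_{n+1}\in L^i_n\}.
\end{equation}
Apply the Cauchy--Schwarz inequality given $\F_n$, using $\E(A^i_n)^{2d}\le1$. Then apply H\"older's inequality to $r^ds^{1/2}=(r^d)^{3/4}(r^ds^2)^{1/4}$, using Proposition~\ref{volume}. These two steps give
\begin{equation}\label{holder}
\E\sum_{n\le T}\delta_n^d\le\E\sum_{n\le T}\sum_i(r^i_n)^d(s^i_n)^{1/2}\le R_T^{3d/4}(NV)^{1/4}.
\end{equation}
Inserting \eqref{holder} into \eqref{mink}, we obtain
\begin{equation}\label{final}
(1-\theta)R_T\le R_0+(N^5V)^{1/(4d)}R_T^{3/4}.
\end{equation}
Since $\theta<1$, the sequence $(R_T)$ is bounded, which is the first claim. Thus $\sum_n(r^i_n)^d<\infty$ almost surely, and $\|x^i_n-x^j_n\|\le r^i_n+r^j_n\to0$.
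\end{proof}

A sub-level set that contains some $x^i_0$ also contains $S_0$. As the noises are independent of the initial positions, Theorem~\ref{consensus} and Fubini's theorem give assertion (2).

\section{Global optimization}\label{sec:4}

The last two assertions use nothing about the dynamics except that $f(p_n)$ is non-increasing.

\begin{proof}[Proof of Theorem~\ref{main}\,(3)]
The sequence $f(p_n)$ is finite, non-increasing and at least $\min f$, so it has a finite limit. The set $\{f<\min f+\varepsilon\}$ is open in $S$ and meets the support of $\rin$, so $P_\varepsilon>0$. With probability $1-(1-P_\varepsilon)^N$ it contains some $x^i_0$, and then $f_\infty\le f(x^i_0)$ gives \eqref{good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\,(4)]
The sets $\{f\le t\}$ with $t<c$ are compact and not all empty. Hence $M\ne\emptyset$ and $\min f<c$. Put
\[
h(\varepsilon):=\sup\{\dist(x,M)\mid f(x)<\min f+\varepsilon\}.
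\]
Any sequence along which $f$ tends to $\min f$ is bounded, and its limit points lie in $M$. Therefore $h(\varepsilon)\to0$ as $\varepsilon\searrow0$. Under \eqref{good} we have $f(p_n)<\min f+\varepsilon$, and so $\dist(p_n,M)\le h(\varepsilon)$, for all large $n$.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\begin{remark}\label{R4}
Suppose that $f_m(x-x^*)\le f(x)-f(x^*)\le f_M(x-x^*)$ on $S$ for a minimizer $x^*$, with $f_m(0)=0$. Inclusion of the sub-level sets gives
\[
P_\varepsilon\ge\rin(\{x\in S\mid f_M(x-x^*)<\varepsilon\}),\qquad h(\varepsilon)\le\diam\{x\in S\mid f_m(x-x^*)<\varepsilon\}.
\]
These are the quantitative bounds of \cite[Proposition 4.3]{BHW}.

In (4) we assume continuity, as that proposition does, and we take the bounded sub-level set at a level above $\min f$. Both conventions are needed, even when there is a continuous $f_m$ with a strict local minimum at $0$. To see this, let $N=d=1$ and let $\rin$ be normal, so that $p_n=x^1_0$. The conclusion fails for $f=f_m=x^2e^{-x^2}$, although $\{f\le0\}$ is non-empty and bounded. It also fails for $f_m=\min(|x|,|x-2|)$ and $f=f_m+\mathbf 1_{\{2\}}$.
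\end{remark}

\section{DCBO with projection}\label{sec:5}

The main theorem of \cite{BHW} is stated for \eqref{update}. For convex $S$, that paper also considers the update $x^i_{n+1}=\PS(y^i_{n+1})$, where $y^i_{n+1}$ is the right-hand side of \eqref{update} and $\PS$ is the Euclidean projection onto $S$. Our proofs adapt to this variant.

\begin{proposition}\label{proj}
For the projected update, assertions (3) and (4) hold, and (2) holds for bounded sub-level sets. Assertion (1) holds if all agents are isotropic, or if $\PS$ is non-expansive in each coordinate, as it is for a box.
\end{proposition}

\begin{proof}
The map $\PS$ fixes the points of $S$ and does not increase distances. So Proposition~\ref{mono} and \eqref{step} remain valid, and the proofs of (3), (4) and, under the stated condition, (1) carry over. The same is true of (2) when $\bar\gamma^2=0$.

For (2) with $\bar\gamma^2>0$, choose $\kappa>0$ with $\theta':=\theta(1+\kappa N^{1/d})<1$. Consider the bounded set $B:=\{y\mid\kappa\dist(y,S_0)\le\diam S_0\}$, and redefine
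\[
L^i_n:=\{y\in B\mid(f(\PS y),i)<K_n\},\qquad s^i_n:=\Prob[y^i_{n+1}\in L^i_n\mid\F_n].
\]
Proposition~\ref{volume} and its proof hold with $y^i_{n+1}$, $f\circ\PS$ and $B$ in place of $x^i_{n+1}$, $f$ and $S_0$. If $\delta_n>0$ and $i$ is the new leader, then $y^i_{n+1}$ lies either in $L^i_n$ or outside $B$. In the second case $\delta_n\le\diam S_0\le\kappa\|y^i_{n+1}-p_n\|\le\kappa A^i_nr^i_n$. So \eqref{jump} holds with the indicator replaced by $\mathbf 1\{y^i_{n+1}\in L^i_n\}+\kappa^d$. This adds $(\kappa\theta R_T)^d$ to the bound \eqref{holder}, and \eqref{final} follows with $\theta'$ in place of $\theta$.
\end{proof}

The proof of \cite[Theorem 3.1]{BHW} also relies on non-expansiveness in each coordinate, which it asserts for every convex $S$. That property can fail, and the next example shows that (1) can fail with it.

\begin{example}
Let $H\subset\bbr^3$ be the plane orthogonal to $(1,1,1)$, and let $Q$ be the orthogonal projection onto $H$. Take $f=0$ on $S=\{x\mid\dist(x,H)\le1\}$ and two anisotropic agents, with $\gamma^2=1.8$. Agent $1$ is always the leader. Put $u_n:=x^2_n-x^1_0$ and $v_n:=Qu_n$. Then $\|u_n-v_n\|\le2$, and $Q\PS=Q$ gives
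\[
v_{n+1}=(1-\gamma^1)v_n-\gamma^2Q(u_n\odot\eta^2_n).
\]
For a unit vector $u\in H$ and a standard normal vector $\eta$, let $G:=Q(u\odot\eta)$. Its covariance on $H$ has trace $\frac23$ and determinant $\frac13\sum_{j<k}(u^ju^k)^2=\frac1{12}$, hence eigenvalues $\frac12$ and $\frac16$. For $a,b\ge0$, the mean of $\log(a^2\cos^2\varphi+b^2\sin^2\varphi)$ over the circle is $2\log\frac{a+b}2$. Polar coordinates thus give
\[
\E\log\|G\|=\E\log|\zeta|+\log(2^{-1/2}+6^{-1/2}).
\]
Since $\E\log|\zeta|=-0.635\ldots$, we find $\E\log|\gamma^2\zeta|<0<\E\log\|\gamma^2G\|$. So for a small $t\in(0,1)$, both $\E|\gamma^2\zeta|^t$ and $\E\|\gamma^2G\|^{-t}$ are less than $1$.

These moments depend continuously on the mean and the non-degenerate covariance of the normal law. Hence we can take $\gamma^1<1$ close to $1$, and $C$ large, so that $\E|1-\gamma^1+\gamma^2\zeta|^t<1$ and
\[
\E[\|v_{n+1}\|^{-t}\mid\F_n]\le\|v_n\|^{-t}\quad\text{whenever }\|v_n\|\ge C.
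\]
The anisotropic condition in $\Gamma$ is then met, and $\min\{1,(C/\|v_n\|)^t\}$ is a supermartingale. If $\|v_0\|>C$, Fatou's lemma gives $\Prob[v_n\to0\mid\F_0]\le(C/\|v_0\|)^t<1$. So a consensus fails with positive probability, although $f(p_n)$ is constant.
\end{example}

\section{Conclusion}\label{sec:6}

Consensus of isotropic DCBO follows from the single inequality \eqref{final}, which weighs contraction toward the leader against the volume spent on changes of leader. The exponent $d$ is dictated by the height of the Gaussian density. The parameter range is nevertheless independent of $d$, because $\|\eta\|/\sqrt d$ has $L^{2d}$ norm at most $\sqrt2$. We leave open whether the agents in Theorem~\ref{consensus} always converge when $d\ge2$, and whether a similar estimate holds for anisotropic noise.

\end{document}
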